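\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Learning Curves of Soft Margin Classifiers\\ from a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the learning curves of Soft Margin Classifiers (SMCs) that Risau-Gusman and Gordon obtained with replicas. A change of variables shows that, in dimension $N$, suitably corrected fields of the training patterns have a joint density at most $O(\sqrt N)$ times that of independent gaussians. The saddle point equations then follow from Chebyshev's inequality and the monotonicity of the subgradient. From them we deduce the $\alpha^{-2/3}$, $\alpha^{-1/2}$ and exponential laws for the generalization error at large training set size $\alpha$. With linear slacks, the last two laws require a nondegeneracy condition on the teacher, which we show to be necessary and sufficient.
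\end{abstract}

\section{Introduction}

A perceptron with weights ${\bf w}\in\RR^N$ assigns the class $\sign({\bf w}\cdot{\bf x})$ to an input ${\bf x}$. Its weights are chosen using $M$ patterns ${\bf x}_\mu$ whose classes $\tau_\mu=\pm1$ are supplied by a teacher. The soft margin algorithm~\cite{CV} asks that the aligned fields $h_\mu=\tau_\mu{\bf w}\cdot{\bf x}_\mu$ exceed $1$, and charges for each shortfall, or slack. Once the slacks are eliminated, the SMC is the unique minimizer of
\begin{equation}\label{cost}
E({\bf w})=\frac12\,{\bf w}\cdot{\bf w}+\sum_{\mu=1}^M\ell(h_\mu),
\qquad \ell(h)=C(1-h)_+^k ,
\end{equation}
where $C>0$, $k\in\{1,2\}$ and $y_+=\max(y,0)$. The quantities of interest are the fraction $\epsilon_t$ of misclassified training patterns and the probability $\epsilon_g$ of misclassifying a new one.

Following Gardner's approach~\cite{Gardner}, Risau-Gusman and Gordon~\cite{RG} studied the limit $N\to\infty$, $M/N\to\alpha$, for teachers whose classes alternate along one direction. Their main result has two parts. First, the SMC is described by three saddle point equations. Second, at large $\alpha$ the error $\epsilon_g$ approaches its limit like $\alpha^{-2/3}$ for the realizable rule, and either like $\alpha^{-1/2}$ or exponentially for unrealizable ones. The derivation rests on the replica method.

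The saddle point equations have since been proved. The simplest proof known to us is that of Aubin, Krzakala, Lu and Zdeborov\'a~\cite{AKLZ} (see also~\cite{TPT}). It applies the convex gaussian min-max theorem~\cite{Stojnic,TOH}, which is built on Y.~Gordon's comparison inequality~\cite{Gordon}. Results of the same kind have been obtained by message passing~\cite{GAK} and by leaving out one pattern at a time~\cite{EK}. The work closest to ours is that of Asgari, Montanari and Saeed~\cite{AMS}. Following Maillard, Ben Arous and Biroli~\cite{MBB}, they treat smooth costs with the Kac--Rice formula. They estimate the determinant in that formula by random matrix theory and then optimize a rate function over probability measures.

Our proof starts from the change of variables that underlies the Kac--Rice formula, but we do not estimate the determinant asymptotically. We bound it, term by term, by the Jacobian of a second explicit change of variables, in which it is absorbed. What remains is a gaussian density multiplied by a constant of order $\sqrt N$. Apart from elementary convex analysis, the only tools are the Cauchy--Binet formula, Stirling's formula and Chebyshev's inequality.

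Section~\ref{sec:approach} presents the model and the complete proof of the saddle point equations. The decay laws are stated in section~\ref{sec:curves}, where they are applied to the rules considered in~\cite{RG}. In section~\ref{sec:discussion} we discuss the role of the teacher's mean stability, exhibit a teacher for which the decay law of~\cite{RG} fails, and compare the proof with earlier ones. The asymptotic analysis of the three equations is carried out in the Appendix.

\section{Change of variables approach}\label{sec:approach}

The patterns are independent centered gaussian vectors with covariance $I/N$. Their classes are $\tau_\mu=\sign\cP({\bf w}_0\cdot{\bf x}_\mu)$, where $\cP$ is a nonzero polynomial and $|{\bf w}_0|=\sqrt N$. Here $|\cdot|$ is the Euclidean norm. We write $Q_N=|{\bf w}|^2/N$, and $R_N$ for the cosine of the angle between the SMC and ${\bf w}_0$. The standard gaussian density in any dimension is denoted by $\varphi$, and $H(y)=\int_y^\infty\varphi$.

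Let $z$ and $Z$ be independent standard gaussians, and let $S=z\sign\cP(z)$ be the stability of a pattern with respect to the teacher's vector. In the variables $m=R\sqrt Q$, $\sigma=\sqrt{Q(1-R^2)}$ and $x>0$, the zero temperature free energy of~\cite{RG} reads
\begin{equation}\label{free}
f(m,\sigma,x)=\frac{m^2+\sigma^2}{2}-\frac{\sigma^2}{2x}
+\alpha\,\E\min_h\Big[\ell(h)+\frac{(h-\omega)^2}{2x}\Big],
\qquad \omega=mS+\sigma Z .
\end{equation}
(The integration variable $t$ of~\cite{RG} is $-\omega/\sqrt Q$.) The minimum is attained at $h=\omega+xU$, where $U=U_x(\omega)$ is the unique solution of $U\in-\partial\ell(\omega+xU)$:
\[
U_x(\omega)=\min\Big\{C,\frac{(1-\omega)_+}{x}\Big\}\quad(k=1),
\qquad
U_x(\omega)=\frac{2C(1-\omega)_+}{1+2xC}\quad(k=2).
\]
The derivatives of this minimum with respect to $\omega$ and $x$ are $-U$ and $-U^2/2$. The saddle point equations are therefore
\begin{equation}\label{saddle}
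m=\alpha\,\E[SU],\qquad \sigma-\frac{\sigma}{x}=\alpha\,\E[ZU],\qquad
\sigma^2=\alpha x^2\,\E[U^2].
\end{equation}

\begin{theorem}\label{th:main}
For every teacher, every $\alpha,C>0$ and $k\in\{1,2\}$, equations \eqref{saddle} have exactly one solution with $\sigma,x>0$. As $N\to\infty$ with $M/N\to\alpha$, in probability and in mean,
\begin{gather*}
Q_N\to Q=m^2+\sigma^2,\qquad R_N\to R=m/\sqrt Q,\qquad \min E/N\to f(m,\sigma,x),\\
\epsilon_g\to\Prob(\omega<0),\qquad \epsilon_t\to\Prob(\omega<-kxC).
\end{gather*}
The empirical distribution of the stabilities $h_\mu/\sqrt{Q_N}$ converges weakly, in probability, to the law of $(\omega+xU)/\sqrt Q$. For $k=1$, the fraction of patterns with $h_\mu=1$ tends to $\Prob(1-xC\le\omega\le1)$.
\end{theorem}

We compare the SMC with its limit through a single system of equations. Given two functions $s,g$ in an $L^2$ space, the unknowns are $m\in\RR$, $\sigma,x>0$ and a function $u$:
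\begin{gather}
u\in-\partial\ell(h)\quad\text{pointwise, where}\quad h=ms+\sigma g+xu,\label{sysA}\\
m=\ip su,\qquad \sigma=\ip gu+\|u\|,\qquad \sigma=x\|u\|.\label{sysB}
\end{gather}
For $(s,g)=(S,Z)$ and $\ip ab=\alpha\,\E[ab]$, this system is \eqref{saddle}.

The SMC solves the same system exactly at finite $N$, in $\RR^M$ with $\ip ab=a\cdot b/N$. To see this, take ${\bf w}_0$ along the first axis, put $n=N-1$, and write $\sqrt N\,\tau_\mu{\bf x}_\mu=(s_\mu,G_\mu)$ and ${\bf w}=\sqrt N(m_N,v)$. The $s_\mu$ are independent copies of $S$. The $G_\mu$ are the rows of an $M\times n$ standard gaussian matrix $G$, independent of $s$. The minimum of \eqref{cost} is characterized by the existence of multipliers $u_\mu\in-\partial\ell(h_\mu)$ such that
\begin{equation}\label{kkt}
h=m_Ns+Gv,\qquad Nm_N=s\cdot u,\qquad Nv=G^Tu .
\end{equation}

Almost surely $u$ is unique. Indeed, $h_\mu$ determines $u_\mu$ unless $h_\mu=1$. The vectors $\tau_\mu{\bf x}_\mu$ with $h_\mu=1$ lie on an affine hyperplane, so by general position they are linearly independent, and \eqref{kkt} determines their multipliers. Also $v\ne0$ almost surely. For if $v=0$, then $u$ is the multiplier of the problem restricted to the first axis, which by the same argument is a function of $s$ alone. That multiplier is not zero, since $0\notin\partial\ell(0)$, so it satisfies $G^Tu=0$ with probability zero. We may thus define
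\begin{equation}\label{defg}
\sigma_N=|v|,\qquad x_N=\frac{|v|}{\|u\|},\qquad g=\frac{Gv}{|v|}-\frac{u}{\|u\|}.
\end{equation}
Multiplying the last equation in \eqref{kkt} by $v/(N|v|)$ gives $\sigma_N=\ip gu+\|u\|$. Hence $(m_N,\sigma_N,x_N,u)$ solves \eqref{sysA}--\eqref{sysB}.

It remains to show that the system is stable under small errors, and that $g$ behaves like a gaussian vector. These are our two lemmas.

\begin{lemma}\label{lem:mono}
Let $h=ms+\sigma g+xu$ and $h'=m's+\sigma'g+x'u'$, with $\sigma,\sigma',x,x'>0$, satisfy $\ip{u-u'}{h-h'}\le0$. Suppose that $(m,\sigma,x,u)$ solves \eqref{sysB}. Let $e_1,e_2,e_3$ be the left sides minus the right sides of \eqref{sysB} for the primed quantities. Then
\begin{multline}\label{mono}
(m-m')^2+(\sigma-\sigma')^2+(x+x')\big(\|u\|\|u'\|-\ip u{u'}\big)\\
\le e_1(m'-m)+e_2(\sigma'-\sigma)+e_3(\|u'\|-\|u\|).
\end{multline}
If $e_1=e_2=e_3=0$, the primed and unprimed quantities coincide.
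\end{lemma}

\begin{proof}
With $\Delta=\|u\|-\|u'\|$ we have
\begin{align*}
\ip{u-u'}{s}&=m-m'+e_1,\\
\ip{u-u'}{g}&=\sigma-\sigma'-\Delta+e_2,\\
\ip{u-u'}{xu-x'u'}&=\Delta(\sigma-\sigma'+e_3)+(x+x')\big(\|u\|\|u'\|-\ip u{u'}\big).
\end{align*}
Substituting in $\ip{u-u'}{h-h'}\le0$ gives \eqref{mono}. If the $e_i$ vanish, then $m=m'$, $\sigma=\sigma'$ and $u/\|u\|=u'/\|u'\|$. Since \eqref{sysB} implies
\begin{equation}\label{xformula}
x=1+\ip gu/\|u\|
\end{equation}
and $\|u\|=\sigma/x$, also $x=x'$ and $u=u'$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $F:\RR^M\to\RR$ be convex, and let $v$ minimize $\frac N2|v|^2+F(Gv)$. Suppose that, almost surely, $v\neq0$ and exactly one $u\in-\partial F(Gv)$ satisfies $Nv=G^Tu$. Then the vector $g$ in \eqref{defg} has a density at most $K_N\varphi$, where $K_N=O(\sqrt N)$ depends only on $N$.
\end{lemma}

\begin{proof}
Suppose first that $F(y)=F_1(y_1,\dots,y_{M-1})-\eta y_M$ with $F_1$ smooth and $\eta>0$. Then $u=-\nabla F(Gv)$ and $D=\nabla^2F(Gv)\succeq0$ are functions of $v$ and of the matrix $G_1$ formed by the first $M-1$ rows of $G$. Moreover $u_M=\eta$, and the last row and column of $D$ vanish.

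\emph{The law of $a=Gv/|v|$.} For fixed $G_1$, the equation $Nv=G^Tu$ expresses the last row of $G$ as $\eta^{-1}\nabla_v[\frac N2|v|^2+F_1(G_1v)]$. By strong convexity, this function of $v$ is a diffeomorphism of $\RR^n$. Hence $(G_1,v)$ has density
\[
\eta^{-n}\,\varphi(G)\,\det(NI+G^TDG).
\]
Both this density and $a$ are invariant under a common rotation of $v$ and the rows of $G$. To find the law of $a$ we may therefore set $v=(r,0,\dots,0)$ with $r>0$, and replace $dv$ by $\Sigma_nr^{n-1}dr$, where $\Sigma_n$ is the area of the unit sphere of $\RR^n$. Then $G=(a,B)$, the functions $u$ and $D$ are evaluated at $ra$, and $Nv=G^Tu$ becomes
\begin{equation}\label{split}
Nr=a\cdot u,\qquad B^Tu=0 .
\end{equation}
By the first equation we can replace the variable $r$ by $a_M$, with $\partial a_M/\partial r=(N+a^TDa)/\eta>0$. Then $a$ ranges over an open set $\Omega$, on which $r$ and $u$ are smooth functions of $a$. By the second equation each of the $n-1$ columns of $B$ ranges over the hyperplane $u^\perp$. Lebesgue measure in its first $M-1$ coordinates is $\eta/|u|$ times the surface measure of $u^\perp$. Finally, taking a Schur complement,
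\[
\det(NI+G^TDG)=(N+a^TDa)\det(NI+B^T\tilde DB),\qquad
\tilde D=D-\frac{Daa^TD}{N+a^TDa}\succeq0 .
\]
The factors $\eta$ and $N+a^TDa$ cancel. Let $\Pi$ be the orthogonal projection on $u^\perp$, and put
\[
\lambda=\frac{Nr}{|u|}=\frac{a\cdot u}{|u|}>0,\qquad A=\frac r{|u|}\,\Pi\tilde D\Pi\succeq0,\qquad c_n=\frac{\Sigma_n}{(2\pi)^{(n-1)/2}} .
\]
We have found that the density of $a$ on $\Omega$ is
\begin{equation}\label{density}
\rho(a)=c_n\,\varphi(a)\;\E_B\det(\lambda I+B^TAB),
\end{equation}
where the columns of $B$ are now independent standard gaussian vectors of $u^\perp$.

\emph{The determinant.} Let $A_j\ge0$ be the $j$th elementary symmetric function of the eigenvalues of $A$. The determinant of a $j\times j$ standard gaussian matrix has mean square $j!$. By the Cauchy--Binet formula, each principal minor of order $j$ of $B^TAB$ therefore has mean $j!A_j$. Using $(\sqrt N\lambda)^i/i!\le e^{\sqrt N\lambda}$ with $i=n-1-j$, we get
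\[
\E_B\det(\lambda I+B^TAB)=(n-1)!\sum_{j=0}^{n-1}\frac{\lambda^{n-1-j}}{(n-1-j)!}\,A_j
\le\frac{(n-1)!}{N^{(n-1)/2}}\,e^{\sqrt N\lambda}\det(I+\sqrt NA).
\]
Since $g=a-\sqrt Nu/|u|$, we have $\varphi(a)e^{\sqrt N\lambda}=e^{N/2}\varphi(g)$. Thus
\begin{equation}\label{bound}
\rho(a)\le K_N\,\varphi(g)\det(I+\sqrt NA),\qquad K_N=\frac{c_n\,(n-1)!\,e^{N/2}}{N^{(n-1)/2}},
\end{equation}
and Stirling's formula gives $K_N\sim2\sqrt{\pi N}$.

\emph{The second change of variables.} The determinant in \eqref{bound} is the Jacobian of $a\mapsto g$. Indeed, for $da\perp u$ the relations $du=-D(r\,da+a\,dr)$ and $N\,dr=a\cdot du$ give $du=-r\tilde D\,da$. For any $da$ we have $dg=da-\sqrt N\,\Pi\,du/|u|$. In the decomposition $u^\perp\oplus\RR u$ the derivative is thus block triangular, with diagonal blocks $I+\sqrt NA$ and $1$. The map is also injective: apply Lemma~\ref{lem:mono} with $s=0$, $m=0$, $\sigma=r$, $x=r/\|u\|$ and $h=ra$, the hypothesis being the monotonicity of $\nabla F$. So \eqref{bound} says that $g$ has density at most $K_N\varphi$.

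\emph{General $F$.} Let $F_\eta$ be the convolution of $F$ with a smooth probability density supported in the ball of radius $\eta$. Add an independent row to $G$, and apply the above to $F_\eta(y)-\eta y_{M+1}$. As $\eta\to0$ the strongly convex objectives converge locally uniformly, so their minimizers $v_\eta$ tend to $v$. The vectors $-\nabla F_\eta(Gv_\eta)$ stay bounded. Each of their limit points lies in $-\partial F(Gv)$ and solves $Nv=G^Tu$, so they tend to $u$. Hence the first $M$ coordinates of the corresponding vectors $g_\eta$ tend to $g$ almost surely. By Fatou's lemma, $\Prob(g\in O)\le K_N\int_O\varphi$ for open sets $O$, and by outer regularity for all Borel sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Any two solutions of \eqref{sysA} satisfy $\ip{u-u'}{h-h'}\le0$, because $\ell$ is convex. Uniqueness thus follows from Lemma~\ref{lem:mono}.

For existence, let $j(u)=\inf_h[\ell(h)+uh]$. This equals $u$ on $[0,C]$ if $k=1$, equals $u-u^2/(4C)$ on $[0,\infty)$ if $k=2$, and is $-\infty$ elsewhere. With $\ip ab=\alpha\,\E[ab]$, the functional
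\[
J(u)=\alpha\,\E j(u)-\tfrac12\ip Su^2-\tfrac12\big(\ip Zu+\|u\|\big)_+^2
\]
on $L^2$ is concave and upper semicontinuous, with bounded superlevel sets. So it has a maximizer $u$, and $u\ne0$ because $J$ is positive at small positive constants. Put $m=\ip Su$, $\sigma=(\ip Zu+\|u\|)_+$ and $x=\sigma/\|u\|$. The last two terms of $J$ have gradient $-h$ at $u$, where $h=mS+\sigma Z+xu$, so the optimality condition is $u\in-\partial\ell(h)$. If $\sigma$ were zero, $u=-\ell'(mS)$ would be independent of $Z$, giving $\sigma=\|u\|>0$. Hence $\sigma>0$, and we have a solution $(m,\sigma,x)$ of \eqref{saddle}.

Now return to finite $N$. Condition on $s$ and apply Lemma~\ref{lem:gauss} to
\[
F(y)=\min_{m'}\Big[\frac N2m'^2+\sum_\mu\ell(m's_\mu+y_\mu)\Big],
\]
whose optimality conditions are \eqref{kkt}. The law of $(s,g)$ is at most $K_N$ times that of $M$ independent copies of $(S,Z)$. By Chebyshev's inequality, for $t>0$ and any $\psi$ such that $\psi(S,Z)$ has finite variance,
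\begin{equation}\label{lln}
\Prob\Big(\Big|\frac1M\sum_\mu\psi(s_\mu,g_\mu)-\E\psi(S,Z)\Big|>t\Big)
\le\frac{K_N\operatorname{Var}\psi(S,Z)}{Mt^2}\longrightarrow0 .
\end{equation}
The limits below are in probability. Put $\omega'_\mu=ms_\mu+\sigma g_\mu$, $u'_\mu=U_x(\omega'_\mu)$ and $h'=\omega'+xu'$. Then $(m,\sigma,x,u')$ solves \eqref{sysA}. By \eqref{lln} and \eqref{saddle}, it solves \eqref{sysB} up to errors that tend to zero.

Compare it with the exact solution $(m_N,\sigma_N,x_N,u)$ using \eqref{mono}. The bound $\min E\le E(0)=CM$ gives $Q_N\le2CM/N$ and $\|u\|^2\le4C^2M/N$, so the right side of \eqref{mono} tends to zero. Hence $m_N\to m$ and $\sigma_N\to\sigma$. The third term on the left is at least $\frac12\sigma_N\|u'\|$ times the squared distance between $u/\|u\|$ and $u'/\|u'\|$. Since $\|u'\|\to\sigma/x>0$, this distance tends to zero. As $\|s\|$ and $\|g\|$ converge, we obtain $\|h-h'\|\to0$ and, by \eqref{xformula}, $x_N\to x$.

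This gives the limits of $Q_N$, of $R_N$, and of $\epsilon_g=\E_S H(m_NS/\sigma_N)$. Together with \eqref{lln} applied to $h'$, it gives the distribution of stabilities and
\begin{equation}\label{value}
\min E/N\to Q/2+\alpha\,\E\ell(\omega+xU),
\end{equation}
which equals $f$ by the last equation in \eqref{saddle}. Likewise, the empirical distribution of $\omega_\mu=m_Ns_\mu+\sigma_Ng_\mu$ tends to the law of $\omega$, which is continuous. Now $h_\mu<0$ exactly when $\omega_\mu<-kx_NC$, and for $k=1$, $h_\mu=1$ exactly when $1-x_NC\le\omega_\mu\le1$. This gives the remaining limits. All these scalar quantities are bounded, so they also converge in mean.
\end{proof}

\section{Learning curves}\label{sec:curves}

From now on $Q$, $R$, $\epsilon_g$ and $\epsilon_t$ denote the limits in Theorem~\ref{th:main}, regarded as functions of $\alpha$ at fixed $C$. The symbol $\sim$ means that the ratio tends to $1$. The teacher enters only through the density of $S$ and, in particular, its mean:
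\begin{equation}\label{p}
p(s)=\varphi(s)\Big[1+\frac{\sign\cP(s)-\sign\cP(-s)}2\Big],\qquad \bar\gamma=\E S .
\end{equation}
Thus $p$ equals $0$, $\varphi$ or $2\varphi$ on each of finitely many intervals. The rule is realizable when $S$ has a constant sign. Up to an exchange of the two classes, it is then the linear rule. Both theorems of this section are proved in the Appendix.

\subsection{The linear rule}

\begin{theorem}\label{th:linear}
If $\cP(z)=z$, then as $\alpha\to\infty$
\[
Q\sim\Big(\sqrt{\frac2\pi}\,\frac{C\alpha}{k+1}\Big)^{2/3},\qquad
\epsilon_g\sim\frac{\epsilon_0}{C^{1/6}\alpha^{2/3}},\qquad
\epsilon_0=\frac{(k+1)^{1/6}}{\pi\sqrt{2k-1}}\Big(\frac\pi2\Big)^{1/3}.
\]
\end{theorem}

Numerically, $\epsilon_0\approx0.415$ for $k=1$ and $\epsilon_0\approx0.257$ for $k=2$. Quadratic slacks therefore give the smaller error, as stated in~\cite{RG}.

\subsection{Unrealizable rules}

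Let $\bar\gamma\neq0$, and define
\[
L(m)=\E(1-mS)_+^k,\qquad d=\inf\{s>0:\ \cP(s)\cP(-s)<0\}.
\]
The number $d$ is finite because $\bar\gamma\ne0$. It vanishes exactly when $\cP$ changes sign at the origin. We call the problem \emph{nondegenerate} if $L$ has a single minimizer. This always holds for $k=2$. For $k=1$ it can fail only if one of the maximal intervals on which $p$ vanishes is bounded and lies at a positive distance from the origin.

\begin{theorem}\label{th:unreal}
Consider an unrealizable rule with $\bar\gamma\ne0$. As $\alpha\to\infty$, $R\to\sign\bar\gamma$, and both $\epsilon_t$ and $\epsilon_g$ tend to $\epsilon_g^\infty=\Prob(\bar\gamma S<0)$. Moreover
\begin{equation}\label{laws}
|\epsilon_g-\epsilon_g^\infty|\sim\frac{\sqrt{1-R^2}}\pi\quad\text{if }d=0,
\qquad
\ln|\epsilon_g-\epsilon_g^\infty|\sim-\frac{d^2}{2(1-R^2)}\quad\text{if }d>0 .
\end{equation}
If the problem is nondegenerate, $Q$ tends to the square of the minimizer of $L$, and $1-R^2\sim b/\alpha$ with a constant $0<b<\infty$ independent of $C$. The decay is then like $\alpha^{-1/2}$ if $d=0$, and exponential if $d>0$. If the problem is degenerate, $\alpha(1-R^2)\to\infty$.
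\end{theorem}

\subsection{The shifted linear rule, the sandwich and the reversed wedge}

The three unrealizable rules of~\cite{RG} depend on a parameter $\delta>0$. In each of them, every maximal interval on which $p$ vanishes is unbounded or has an endpoint at the origin. They are therefore nondegenerate.

For the shifted rule $\cP(z)=z-\delta$ we have $\bar\gamma=2\varphi(\delta)>0$ and $d=\delta$. The error converges exponentially to $\frac12-H(\delta)$, at a rate $\delta^2/(2b)$ that is the same for all $C$.

For the sandwich $\cP(z)=z(z-\delta)$ we have $\bar\gamma=2\varphi(\delta)-2\varphi(0)<0$ and $d=0$. The error converges to $H(\delta)$ like $\alpha^{-1/2}$.

For the reversed wedge $\cP(z)=z(z^2-\delta^2)$ we have $d=0$ and $\bar\gamma=4\varphi(\delta)-2\varphi(0)$, which changes sign at $\delta_c=\sqrt{2\ln2}$. The error converges like $\alpha^{-1/2}$, to $1-2H(\delta)$ if $\delta<\delta_c$ and to $2H(\delta)$ if $\delta>\delta_c$.

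\section{Discussion}\label{sec:discussion}

The mean stability governs the student's orientation at every training set size. The following statement, also proved in the Appendix, covers the case $\bar\gamma=0$ left aside above.

\begin{proposition}\label{prop:sign}
For every $\alpha>0$, $R$ has the sign of $\bar\gamma$. In particular, $R=0$ and $\epsilon_g=\frac12$ if $\bar\gamma=0$. As $\alpha\to0$, $R/\sqrt\alpha\to\bar\gamma$ and $(\frac12-\epsilon_g)/\sqrt\alpha\to\bar\gamma^2/\sqrt{2\pi}$.
\end{proposition}

The law $1-R^2\propto1/\alpha$ is asserted in~\cite{RG} without a nondegeneracy condition, but the condition cannot be dropped. Take $k=1$ and
\[
\cP(z)=z(z^2-\delta_1^2)(z^2-\delta_2^2),\qquad
\delta_1=\sqrt{2\ln(3/2)},\quad \delta_2=\sqrt{2\ln3}.
\]
Then $\bar\gamma=2\varphi(\delta_2)>0$. For $1/m\in[\delta_1,\delta_2]$ we have $L'(m)=-2[\varphi(0)-2\varphi(\delta_1)+\varphi(\delta_2)]=0$, so $L$ has an interval of minimizers. By Theorem~\ref{th:unreal}, $\sqrt\alpha\,|\epsilon_g-\epsilon_g^\infty|\to\infty$. Conditions that exclude such flat minima also appear in the theory at fixed dimension~\cite{Koo}.

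We now compare the proof of Theorem~\ref{th:main} with the min-max proof. The latter needs Gordon's inequality, and an exchange of minimum and maximum on compact sets to reverse it. It then reduces a random auxiliary problem to a scalar one, with uniform control. Since this yields only optimal values, each property of the minimizer is recovered from a further restricted or perturbed problem. None of these steps occurs here. Lemma~\ref{lem:gauss} concerns the minimizer itself and gives the law of large numbers \eqref{lln} for all observables at once. Lemma~\ref{lem:mono} needs that law only at one value of the order parameters. The price is that we use the rotation invariance of the term ${\bf w}\cdot{\bf w}$, whereas the min-max theorem allows other regularizers.

Several ingredients have a history. Formula \eqref{density} is a Kac--Rice formula, in the spirit of~\cite{MBB,AMS}. The appearance of the same symmetric functions in a gaussian determinant and in the Jacobian of a normal displacement is familiar from the gaussian kinematic formula~\cite{AT}. The corrected field $h_\mu-xu_\mu$ is the cavity field~\cite{Mezard}, and corrections computed from the data are studied in~\cite{Bellec}. The system \eqref{sysA}--\eqref{sysB} is a form of the optimality conditions of Gordon's auxiliary problem, which are related to message passing in~\cite{MH}. Proving existence through a convex problem in $L^2$ is an idea of~\cite{MRSY,BK}. What we have not found in earlier work is the finite $N$ bound of Lemma~\ref{lem:gauss}, and the resulting proof.

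\section{Conclusion}

At finite $N$ the SMC solves an empirical version of the saddle point equations exactly, and the noise in these equations has a density at most $O(\sqrt N)$ times a gaussian one. This fact and convexity establish the learning curves of~\cite{RG} for every teacher of that model, every finite $C$ and both slack exponents. The decay laws follow, with the necessary exception of the degenerate teachers at $k=1$. We have not revisited the hard margin limit or the numerical optimization of $C$, which in~\cite{RG} are computations performed on the equations proved here. It would be interesting to know whether Lemma~\ref{lem:gauss} has a counterpart for anisotropic patterns.

\section*{Appendix}

Write $xU=\kappa W(\omega)$, where
\[
\kappa=xC,\quad W=\min\Big\{1,\frac{(1-\omega)_+}\kappa\Big\}\quad(k=1),\qquad
\kappa=\frac{2xC}{1+2xC},\quad W=(1-\omega)_+\quad(k=2).
\]
After a gaussian integration by parts, equations \eqref{saddle} become
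\begin{equation}\label{A1}
m=\frac{\alpha\kappa}x\,\E[SW],\qquad 1-x=\alpha\kappa\,\E|W'|,\qquad \sigma^2=\alpha\kappa^2\,\E W^2 .
\end{equation}
The last two imply
\begin{equation}\label{A2}
\alpha\sigma^2=(1-x)^2\,\frac{\E W^2}{(\E|W'|)^2}.
\end{equation}
Comparing the SMC with the vector $m_0{\bf w}_0$ and using \eqref{value}, we get for every $m_0\in\RR$
\begin{equation}\label{A3}
\frac Q2+\alpha\,\E\ell(\omega+xU)\le\frac{m_0^2}2+\alpha CL(m_0).
\end{equation}
Since $\E(xU)^2=\sigma^2/\alpha$, the triangle inequality then gives
\begin{equation}\label{A4}
\Lambda(m,\sigma):=\big[\E(1-mS-\sigma Z)_+^k\big]^{1/k}
\le\Big[L(m_0)+\frac{m_0^2}{2\alpha C}\Big]^{1/k}+\frac\sigma{\sqrt\alpha}.
\end{equation}
Below, $c$ denotes positive constants independent of $\alpha$.

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
The function $V(y)=\E U_x(y+\sigma Z)$ is positive and nonincreasing, and $m=\alpha\,\E[SV(mS)]$. If $m>0$, then $SV(mS)\le SV(0)$, so $m\le\alpha\bar\gamma V(0)$. The inequality is reversed if $m<0$, and is an equality if $m=0$. Hence $m$ has the sign of $\bar\gamma$.

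Let $\alpha\to0$. Then $Q\le2\alpha C$ by \eqref{A3}, and $0\le1-x\le\alpha$ because $\kappa|W'|\le1$. So $U\to U_1(0)>0$ in $L^2$, and \eqref{saddle} gives $m/\alpha\to\bar\gamma U_1(0)$ and $\sigma/\sqrt\alpha\to U_1(0)$. The claims follow from $R=m/\sqrt Q$ and the expansion of $\epsilon_g=\E H(mS/\sigma)$ to first order in $m/\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
Here $S=|z|$, $m>0$, and $L(m_0)\le1/m_0$ for $m_0>0$. Taking $m_0=\alpha^{1/3}$ in \eqref{A3} and \eqref{A4} gives $Q=O(\alpha^{2/3})$ and $\Lambda(m,\sigma)\to0$. Since $\Lambda$ is continuous and positive, $Q\to\infty$.

The density of $\omega$ at $y$ is
\[
q(y)=\frac2{\sqrt Q}\,\varphi\Big(\frac y{\sqrt Q}\Big)H\Big(-\frac{my}{\sigma\sqrt Q}\Big),
\]
which is at least $c/\sqrt Q$ on $[0,1]$. The second equation in \eqref{A1} thus gives $1\ge c\alpha\min(\kappa,1)/\sqrt Q$. Hence $\kappa=O(\alpha^{-2/3})$, $x\to0$ and $\kappa/x\to kC$. Since $W\le1+\sigma|Z|$, the third equation gives $\sigma^2\le2\alpha\kappa^2(1+\sigma^2)$. So $\sigma\to0$ and $m\to\infty$.

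Put $p_0=2\varphi(0)=\sqrt{2/\pi}$. Substituting $S=y/m$ and using dominated convergence,
\[
m^2\,\E[SW]\to p_0\int_0^1y(1-y)^{k-1}dy=\frac{p_0}{k(k+1)},\qquad
m\,\E W^2\to\frac{p_0}{2k-1},\qquad m\,\E|W'|\to p_0 .
\]
For $k=1$, the last limit holds because $mq\to p_0$ uniformly on $[\frac12,1]$. Equations \eqref{A1} and \eqref{A2} now give
\[
m^3\sim\frac{p_0C\alpha}{k+1},\qquad \alpha\sigma^2\sim\frac m{(2k-1)p_0}.
\]
The theorem follows from $Q\sim m^2$ and $\epsilon_g=\pi^{-1}\arctan(\sigma/m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unreal}]
Replacing $\cP$ by $-\cP$ changes the signs of $S$ and $m$, so we may assume $\bar\gamma>0$.

\emph{Alignment.} As $S$ takes both signs, homogeneity gives $\Lambda(m,\sigma)\ge\E(-\omega)_+\ge c\sqrt Q$. By \eqref{A4}, $Q$ stays bounded as $\alpha\to\infty$, and every limit point of $(m,\sigma)$ satisfies $\Lambda^k\le\inf L$. But Jensen's inequality gives $\Lambda(m,\sigma)^k\ge L(m)$, strictly if $\sigma>0$. Hence $\sigma\to0$, and the limit points of $m$ minimize $L$. They are positive because $L'(0)=-k\bar\gamma<0$, so $R\to1$. The third equation in \eqref{A1} gives
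\[
\sigma^2/\alpha\ge\min(\kappa,1)^2\,\Prob(S<0,\,Z<0).
\]
Thus $\kappa=o(\sigma)$ and $x\to0$. Both $\epsilon_g$ and $\epsilon_t$ therefore tend to $\Prob(S<0)$.

\emph{The two laws.} With $\nu=\sigma/m\sim\sqrt{1-R^2}$, equation \eqref{p} gives
\[
\epsilon_g-\epsilon_g^\infty=\int_0^\infty\big[\sign\cP(s)-\sign\cP(-s)\big]\,\varphi(s)\,H(s/\nu)\,ds .
\]
The bracket vanishes almost everywhere on $(0,d)$, and is constant and equal to $\pm2$ on some interval $(d,d')$. The contribution of $s>d'$ is $O(H(d'/\nu))$, which is negligible against that of $(d,d')$. If $d=0$, the integral is equivalent to $\pm2\varphi(0)\,\nu\int_0^\infty H=\pm\nu/\pi$. If $d>0$, the logarithm of its modulus is equivalent to $-d^2/(2\nu^2)$. This proves \eqref{laws}.

\emph{The rate for $k=2$.} Here $L''(m)=2\,\E[S^2;\,mS<1]>0$, so $L$ has a single minimizer $m_\infty$. Passing to the limit in \eqref{A2},
\[
\alpha(1-R^2)\to b=\frac{\E(1-m_\infty S)_+^2}{m_\infty^2\,\Prob(m_\infty S<1)^2}.
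\]

\emph{The rate for $k=1$.} Let $\Gamma(t)=\E[S;\,S<t]$, so that $L'(m)=-\Gamma(1/m)$ for $m>0$. On $(0,\infty)$ we have $\Gamma'(t)=tp(t)\ge0$, and $\Gamma(0)<0<\Gamma(\infty)$. The positive zeros of $\Gamma$ thus form a compact subinterval of $(0,\infty)$. In the nondegenerate case it is a single point $t$, and both one-sided limits $p_\pm=p(t\pm)$ are positive. In the degenerate case it is the closure of a maximal interval on which $p$ vanishes, and at each of its points at least one of $p_\pm$ is zero.

Let $\xi$ be uniform on $[0,1]$ and independent of $(S,Z)$, and put $T=(1-\sigma Z-\kappa\xi)/m$. Given $(S,Z)$, $W$ is the probability that $S<T$. Consequently
\[
\E[SW]=\E\Gamma(T),\qquad \E|W'|=\E p(T)/m .
\]
Consider any sequence $\alpha\to\infty$ along which $1/m$ tends to a zero $t$ of $\Gamma$, and $\theta=(1-mt)/\sigma$ tends to some $\theta_*\in[-\infty,\infty]$. We have
\[
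T-t=\frac\sigma m\Big(\theta-Z-\frac\kappa\sigma\,\xi\Big),\qquad \frac\kappa\sigma\to0,\qquad \sigma(1+|\theta|)\to0 .
\]
Hence $\E p(T)\to\bar p=p_+H(-\theta_*)+p_-H(\theta_*)$, and \eqref{A2} gives
\begin{equation}\label{A5}
\alpha(1-R^2)\to\Prob(S<t)/\bar p^{\,2}\in(0,\infty].
\end{equation}
If $p$ is continuous at $t$, then $\bar p=p(t)$. To identify $\bar p$ in general, note that \eqref{A1} and \eqref{A5} give $\E\Gamma(T)=m/(\alpha C)=o(\sigma)$. Inserting $\Gamma(T)=tp_+(T-t)_+-tp_-(t-T)_++O((T-t)^2)$, we find
\[
p_+\,\E(\theta-Z)_+-p_-\,\E(Z-\theta)_+=o(1+|\theta|).
\]
If both $p_\pm$ are positive, $\theta_*$ must be the unique zero of the left side. Then $\bar p$ is positive and depends neither on $C$ nor on the sequence, and \eqref{A5} gives $b$. If $p_-=0<p_+$ we must have $\theta_*=-\infty$, and if $p_+=0<p_-$ we must have $\theta_*=+\infty$. In these two cases, as when $p_+=p_-=0$, we get $\bar p=0$. So $\alpha(1-R^2)\to\infty$ in the degenerate case.
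\end{proof}

\end{document}
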